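\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xcolor}
\usepackage[authoryear,round]{natbib}
\usepackage{parskip}
\usepackage{booktabs,array,tabularx}
\usepackage{enumitem}
\usepackage{titlesec}
\usepackage[colorlinks=true,linkcolor=blue!70!black,citecolor=blue!50!black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}

\titleformat{\section}{\large\bfseries\color{blue!60!black}}{\thesection}{1em}{}[\titlerule]
\titleformat{\subsection}{\normalsize\bfseries\color{blue!40!black}}{\thesubsection}{1em}{}

\begin{document}

\begin{center}
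{\LARGE\bfseries\sffamily Conformal Selection under Null-Score Shift:\\[10pt]
A Counting Proof of the FDR Sensitivity Bound}\\[2em]
Claude. Autonomous unpublished manuscript
\end{center}

\noindent\rule{\linewidth}{1.5pt}

\begin{abstract}
Conformal selection ranks candidates against known non-targets and passes the
resulting p-values to the Benjamini--Hochberg (BH) procedure. Choi (2026)
bounded its false discovery rate (FDR) when calibration and test non-targets
have different score distributions. We give a simpler, self-contained proof of
that theorem, with the same constants and with arbitrary ties. The proof rests
on one deterministic count. Exchange a candidate's score with each calibration
score in turn. If the candidate is selected in $N$ of these runs, counting the
original, then each of those runs selects at least $N$ times the usual
unrounded minimum number of candidates. This takes four sentences to prove and
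supplies both estimates that the theorem needs. It replaces the tie marks, the
conditional rank distribution, the auxiliary BH procedure and the step-up
identity of the original proof. The same count also improves both constants
and gives a bound for unbounded density ratios.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A screening study uses a prediction score to decide which candidates deserve
an expensive measurement. Conformal selection makes this decision by comparing
each candidate with labeled non-targets, called \emph{nulls}, and applying the
Benjamini--Hochberg (BH) procedure to the resulting p-values
\citep{BH95,Bates23,JC23}. The \emph{false discovery rate} (FDR) is controlled
if calibration nulls and test nulls share one score distribution. Calibration
data collected for an earlier study may not meet this condition.

\citet[Theorem~1]{Choi26} quantifies the damage. With $k$ calibration nulls,
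the usual FDR bound grows by a factor of at most $\Gamma$ if the density ratio
of the two null distributions is at most $\Gamma$. It grows by a factor of at
most $1+(k+1)\varepsilon$ if their total-variation distance is $\varepsilon$.
The proof ends with a short change of measure. Most of the work comes earlier,
in bounding the expected contribution of one null when scores may be tied.
We ask \emph{how little one needs to know about ranks and about BH to prove
this theorem.}

Our starting point is that BH cannot make a very small selection. No p-value
is below $1/(k+1)$, so a nonempty selection from $m$ candidates at level
$\alpha$ has size at least $m/[\alpha(k+1)]$. In the original proof, this
observation and the FDR estimate are separate facts. We obtain both from one
statement. The contributions are as follows.

\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=2pt,topsep=2pt]
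\item \textbf{One count proves the sensitivity theorem.}
If $N$ placements of the scores select a given candidate, then each of them
selects at least $Nm/[\alpha(k+1)]$ candidates (Lemma~\ref{lem:count}).
Taking an expectation and changing measure gives the full theorem
(Theorem~\ref{thm:main}). We never compute the distribution of a rank, so ties
need no treatment.

\item \textbf{The count gives stronger bounds.}
The supremum of the density ratio can be replaced by its expected maximum over
$k+1$ draws (Proposition~\ref{prop:weighted}). Both of Choi's bounds improve to
forms that can be attained (Corollary~\ref{cor:sharp}).

\item \textbf{Prevalence shift and pooling need no new argument.}
Two further bounds of \citet{Choi26} follow in a few lines each
(Corollaries~\ref{cor:prevalence} and~\ref{cor:pool}).
\end{enumerate}

Section~\ref{sec:related} describes earlier proofs and the ideas we take from
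them. Section~\ref{sec:setup} fixes notation. Section~\ref{sec:count} states
the count and the theorem, and Section~\ref{sec:further} states the further
bounds. Appendix~\ref{app:main} contains the entire proof of the theorem and
relies on no cited result. Appendix~\ref{app:further} proves the rest.

\section{Related Work}
\label{sec:related}

\subsection{FDR proofs for conformal p-values}

Several proofs are available when the null distributions agree.
\citet{Bates23} establish positive regression dependence and invoke
\citet{BY01}. \citet{DF26} follow this route for randomized p-values with tied
scores. \citet{WBC17} and \citet{MR22} use martingales.
\citet[Theorem~3.4]{Marandon24} derive an exact leave-one-out formula for
scores without ties. \citet{LR24} identify the procedure with e-BH applied to
e-values built from a score threshold.

The arguments closest to ours are those of \citet[Appendix~D]{Choi26} and
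\citet[proof of Theorem~4]{Gao26}. Both condition on the unordered scores,
vary the rank of one test null, and bound its contribution at the last
accepted rank. Gao's version is the shorter one. It already avoids an auxiliary
BH procedure, but it assumes continuous scores. Two ideas in our proof belong
to these arguments, namely looking at the least favorable accepted score and
using the monotonicity of the p-values under an exchange. Our contribution is
to show that these two ideas suffice on their own, for every list of scores.

The two properties of BH that we use were isolated by \citet{BR08}. Proving a
deterministic count and then averaging by symmetry is a standard way to
validate a single permutation or conformal p-value
\citep{Harrison12,Barber23}.

\subsection{Distribution shift}

The last step of our proof changes the distribution of one test null at a
time. We take this step from \citet[Appendix~E]{Choi26}. \citet{Barber23} use
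total variation in a related way for prediction sets. Weighting exchanged
observations by a density ratio, as we do in Section~\ref{sec:further}, goes
back to \citet{Tibshirani19}, and \citet[Remark~2]{Gao26} uses such weights for
conservative nulls. \citet{Lim26} studies BH on p-values that incorporate the
weights. Here the p-values are unweighted, and weights enter only the analysis.

\section{Null-Reference Selection}
\label{sec:setup}

\subsection{Scores and null-score mismatch}

The scoring rule is fitted on independent data and treated as fixed. Write
$S_1,\ldots,S_k$ for the scores of the calibration nulls, which form the
\emph{reference}, and $T_1,\ldots,T_m$ for the test scores. A label vector
$\mathbf Z$ marks $m_0$ test candidates as nulls and the others as targets.

\begin{assumption}[Independent samples]
\label{ass:ind}
Given $\mathbf Z$, the reference scores are i.i.d.\ from $P$ and the test null
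scores are i.i.d.\ from $Q$. These two samples and the vector of target scores
are mutually independent.
\end{assumption}

The distributions may have atoms, and the target scores may depend on one
another. The mismatch is measured by
\[
 \varepsilon=\sup_A|Q(A)-P(A)|,
 \qquad
 \Gamma=\left\|\frac{dQ}{dP}\right\|_{L^\infty(P)},
\]
with $\Gamma=\infty$ unless $Q\ll P$.

\subsection{P-values and two properties of BH}

Candidate $j$ receives the conservative p-value
\begin{equation}\label{eq:p}
 p_j=\frac{1+\#\{1\le i\le k:S_i\ge T_j\}}{k+1}.
\end{equation}
At level $\alpha$, let $R$ be the largest index with $p_{(R)}\le\alpha R/m$,
or zero if there is none. BH selects the candidates with the $R$ smallest
p-values. Two properties can be read from this definition.
\begin{enumerate}[label=(B\arabic*),leftmargin=3.2em,itemsep=2pt,topsep=2pt]
\item Every selected p-value is at most $\alpha R/m$.
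\item Lowering p-values cannot lower $R$.
\end{enumerate}
The \emph{contribution} of candidate $j$ is
$\ind\{j\text{ is selected}\}/(1\vee R)$. The false discovery proportion
$\FDP$ is the sum of the contributions of the $m_0$ nulls.

\section{FDR Sensitivity by Counting}
\label{sec:count}

\subsection{A minimum selection size for exchanged scores}

Fix a candidate $j$, the scores of all other candidates, and a list of scores
$s_0,\ldots,s_k$. Repeated values are allowed. In \emph{run $i$}, candidate $j$
has score $s_i$, the other $k$ entries of the list form the reference, and BH
is applied at level $\alpha$. Call the run \emph{successful} if it selects $j$.
Let $R_i$ be its number of selections and $F_i$ the contribution of $j$. Put
\[
 \lambda=\frac{m}{\alpha(k+1)},\qquad L=\lceil\lambda\rceil.
\]

\begin{lemma}[Counting successful runs]
\label{lem:count}
Let the scores lie in any totally ordered set. If $N$ of the $k+1$ runs are
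successful, then every successful run has $R_i\ge N\lambda$. In particular,
\begin{equation}\label{eq:count}
 \max_{0\le i\le k}F_i\le\frac1L,
 \qquad
 \sum_{i=0}^kF_i\le\frac1\lambda.
\end{equation}
\end{lemma}

The lowest successful score has the other $N-1$ in its reference, so its run
must make a large selection. The remaining successful runs select at least as
many candidates. Appendix~\ref{app:lemma} gives the proof.

\begin{example}[Equality with tied scores]
Take $k=5$, $m=3$ and $\alpha=1/2$, so that $\lambda=1$. Let the list be
$(9,7,7,4,2,1)$, and let the other two candidates have scores $8$ and $5$.
When $j$ has score $9$, the three p-values are $(1,1,3)/6$. When it has either
score $7$, they are $(3,2,3)/6$. These three runs select all three candidates.
In the other runs $p_j>1/2$. Hence $N=3$, and the contributions sum to
$1=1/\lambda$.
\end{example}

\subsection{The sensitivity bound}

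\begin{theorem}[FDR under null-score shift; \citealp{Choi26}, Theorem~1]
\label{thm:main}
Under Assumption~\ref{ass:ind}, apply BH to \eqref{eq:p} at a fixed level
$0<\alpha<1$. If $L>m$, the selection is always empty. In all cases,
\begin{align}
 \E[\FDP\mid\mathbf Z]
 &\le\frac{m_0}{m}\,\Gamma\alpha
 \qquad\text{if }\Gamma<\infty,
 \label{eq:lr}\\
 \E[\FDP\mid\mathbf Z]
 &\le\frac{m_0}{m}\left\{\alpha+\varepsilon\frac mL\right\}
 \le\frac{m_0}{m}\,\alpha\{1+(k+1)\varepsilon\}.
 \label{eq:tv}
\end{align}
Inequality \eqref{eq:tv} holds whether or not $Q\ll P$. For $\alpha=1$, BH
selects every candidate and $\FDP=m_0/m$. All conclusions remain true if each
score receives an independent uniform mark and the pairs are compared
lexicographically.
\end{theorem}

Each half of \eqref{eq:count} has one role. If a test null is drawn from $P$,
the $k+1$ runs have the same expected contribution, which is therefore at most
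$1/[\lambda(k+1)]=\alpha/m$. Drawing it from $Q$ multiplies this expectation by
at most $\Gamma$. It also adds at most $\varepsilon/L$, because no contribution
exceeds $1/L$. Appendix~\ref{app:theorem} gives the proof.

\subsection{Comparison with earlier proofs}

The only earlier proof of Theorem~\ref{thm:main} that we know is Choi's. One
could also assemble a proof by combining its change of measure with another
argument for the single-candidate bound $\alpha/m$. Table~\ref{tab:routes}
lists what each route requires. Each earlier route must also be supplemented
by the observation $R\ge L$, which is part of Lemma~\ref{lem:count}.

\begin{table}[ht]
\centering\small
\caption{Ingredients of the single-candidate bound, apart from exchangeability
of the scores and properties (B1) and (B2).}
\label{tab:routes}
\begin{tabularx}{\linewidth}{@{}>{\raggedright\arraybackslash}p{.27\linewidth}>{\raggedright\arraybackslash}X@{}}
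\toprule
Route & What must be constructed or proved\\
\midrule
\citet{Choi26} & Tie marks, a conditionally uniform rank, monotonicity under
exchange, BH with one p-value set to zero, an identity linking it to the actual
BH, and a prefix of accepted ranks\\[3pt]
\citet{Gao26}, without ties & A conditionally uniform rank, monotonicity under
exchange, an exact selection criterion, and a prefix of accepted ranks\\[3pt]
Positive dependence & Positive regression dependence of the p-values, and the
argument of \citet{BY01}\\[3pt]
Martingale & A threshold form of BH, a filtration, a supermartingale, and
optional stopping\\[3pt]
Leave-one-out or e-values & Modified p-values or a modified threshold, their
symmetry, and their agreement with BH when the candidate is selected\\[3pt]
Lemma~\ref{lem:count} & The lowest successful score, and monotonicity under
exchange\\
\bottomrule
\end{tabularx}
\end{table}

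A result for continuous scores does not cover Theorem~\ref{thm:main} by direct
comparison, because breaking ties can lower the FDP. For instance, take
$\alpha=1/2$, reference scores $(0,0,0)$, one test null with score $1$, and one
target with score $0$. Conservative BH selects only the null, so $\FDP=1$.
Breaking the ties in favor of the target gives $\FDP=1/2$. An argument based on
a uniform rank therefore needs an extra device, such as Choi's marks.
Lemma~\ref{lem:count} needs only the inequality $p_j\ge N/(k+1)$ in one run,
and ties cannot violate it.

The step-up identity is not used implicitly either. That identity says that
$j$ is selected exactly when $p_j\le\alpha\rho/m$, where $\rho$ is the number
of selections after $p_j$ is set to zero. It fails for the step-down procedure
with the BH thresholds, as $m=2$ and $p_1=p_2=\alpha$ show. This procedure
satisfies (B1) and (B2), so our proof covers it without change.

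\section{Further Bounds from the Same Count}
\label{sec:further}

Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{Replacing the supremum by an expected maximum}

Since \eqref{eq:count} holds for every list of scores, we may weight the runs
before averaging.

\begin{proposition}[A weighted sensitivity bound]
\label{prop:weighted}
Let Assumption~\ref{ass:ind} hold and let $0<\alpha<1$. Suppose that $w\ge0$ is
measurable and $\int_Aw\,dP\le Q(A)$ for every measurable $A$. Then, with
$S_0,\ldots,S_k$ i.i.d.\ from $P$,
\begin{equation}\label{eq:weighted}
 \E[\FDP\mid\mathbf Z]
 \le\frac{m_0}{m}\left\{\alpha\,\E\Bigl[\max_{0\le i\le k}w(S_i)\Bigr]
 +\Bigl(1-\int w\,dP\Bigr)\frac mL\right\}.
\end{equation}
\end{proposition}

If $Q\ll P$, the choice $w=dQ/dP$ removes the second term. The inflation is
then governed by the largest density ratio that $k+1$ reference draws
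encounter.

\begin{corollary}[Improved constants and a moment bound]
\label{cor:sharp}
Under the same sampling conditions,
\begin{align}
 \E[\FDP\mid\mathbf Z]
 &\le\frac{m_0}{m}\,\Gamma\alpha\bigl\{1-(1-1/\Gamma)^{k+1}\bigr\}
 &&\text{if }\Gamma<\infty,\label{eq:lr2}\\
 \E[\FDP\mid\mathbf Z]
 &\le\frac{m_0}{m}\left\{\alpha(1-\varepsilon^{k+1})
 +\varepsilon\frac mL\right\},\label{eq:tv2}\\
 \E[\FDP\mid\mathbf Z]
 &\le\frac{m_0}{m}\,\alpha\,(k+1)^{1/t}
 \left\|\frac{dQ}{dP}\right\|_{L^t(P)}
 &&\text{if }Q\ll P,\ 1\le t<\infty.\label{eq:moment}
\end{align}
When $m=m_0=1$, $k\ge1$ and $\alpha=1/(k+1)$, equality is possible in
\eqref{eq:lr2} for every $\Gamma\in[1,\infty)$ and in \eqref{eq:tv2} for every
$\varepsilon\in[0,1]$.
\end{corollary}

\begin{example}[A Gaussian shift]
Let $P=N(0,1)$ and $Q=N(\delta,1)$, the model simulated in
\citet[Section~7.3]{Choi26}, with $0<\delta\le\sqrt{2\log(k+1)}$. The norm in
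\eqref{eq:moment} equals $\exp\{(t-1)\delta^2/2\}$. Choosing
$t=\sqrt{2\log(k+1)}/\delta$ gives
\[
 \E[\FDP\mid\mathbf Z]\le\frac{m_0}{m}\,\alpha
 \exp\Bigl\{\delta\sqrt{2\log(k+1)}-\delta^2/2\Bigr\}.
\]
For $\delta=0.25$, $k=199$, $m=2000$, $m_0=1600$ and $\alpha=0.10$, this is
below $18\%$. Theorem~\ref{thm:main} gives no information here, since
$\Gamma=\infty$ and both bounds in \eqref{eq:tv} exceed one.
\end{example}

\subsection{Prevalence shift and pooled references}

The clipped procedure of \citet{JC23} starts from $n$ labeled source
observations. It counts only the source nulls in the numerator of \eqref{eq:p}
but divides by $n+1$. This amounts to using all $n$ observations as the
reference after giving each source target the score $-\infty$. A change in
prevalence is thus a special case of null-score shift.

\begin{corollary}[Closed-form prevalence bound; \citealp{Choi26}, Proposition~1]
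\label{cor:prevalence}
Let the source and test samples be independent i.i.d.\ samples with null
probabilities $p>0$ and $r$ and a common null-score distribution. The clipped
procedure at level $q\in(0,1)$ satisfies
\[
 \FDR\le\frac{qr}{p}\bigl\{1-(1-p)^{n+1}\bigr\}.
\]
\end{corollary}

Now suppose that only part of the reference is representative. We can discard
the other runs from the sum in \eqref{eq:count}.

\begin{corollary}[Conditional pooling bound; \citealp{Choi26}, Proposition~5]
\label{cor:pool}
Let the reference consist of $B$ pilot scores and $K$ arbitrary source scores.
Suppose that each test null score is exchangeable with the pilot scores, given
the source scores, the labels and the other test scores. Then BH at level
$\alpha\in(0,1)$ satisfies
\[
 \E[\FDP\mid\text{source scores, labels}]
 \le\frac{m_0}{m}\,\alpha\,\frac{K+B+1}{B+1}.
\]
\end{corollary}

\section{Discussion and Conclusion}

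The minimum selection size and the FDR guarantee for conformal BH are two
consequences of one inequality, $R_i\ge N\lambda$. This inequality involves no
probability, which is why the same statement handles conservative ties, random
marks, density-ratio weights and partly representative references.

The simplification lies in the single-candidate bound, since the final change
of measure is Choi's. Relative to the original proof, we remove the tie marks,
the conditioning on the unordered sample, the auxiliary BH procedure, its
identity and the prefix argument. Relative to Gao's argument for continuous
scores, which has the same extremal idea, the saving is smaller. There we
remove the conditioning, the exact selection criterion and the prefix argument,
and this is what makes ties harmless. We do not revisit Choi's power bounds or
worst-case constructions. We also do not claim that
Corollary~\ref{cor:sharp} is attained for every $m_0$ and $\alpha$.

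\clearpage
\appendix

\section{Proofs for the Count and the Sensitivity Bound}
\label{app:main}

\subsection{Proof of Lemma~\ref{lem:count}}
\label{app:lemma}

\begin{proof}
Suppose $N\ge1$, and let $a$ be a successful run with the lowest score $s_a$.
Its reference contains the scores of the other $N-1$ successful runs, each at
least $s_a$, so \eqref{eq:p} and (B1) give
\[
 \frac{N}{k+1}\le p_j\le\frac{\alpha R_a}{m},
 \qquad\text{and hence}\qquad R_a\ge N\lambda.
\]
Passing from run $a$ to another successful run $i$ weakly raises the score of
$j$ from $s_a$ to $s_i$ and weakly lowers one reference score from $s_i$ to
$s_a$. Neither change raises any p-value, so $R_i\ge R_a\ge N\lambda$ by (B2).

Thus $N$ of the contributions are at most $1/\lceil N\lambda\rceil$ and the
others are zero, which gives \eqref{eq:count}. If $N=0$, all of them are zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
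\label{app:theorem}

\begin{proof}
All expectations are conditional on $\mathbf Z$. For any candidate $j$, the
observed data form run $0$ of the list $(T_j,S_1,\ldots,S_k)$. By
Lemma~\ref{lem:count}, selecting $j$ requires $R\ge L$, which is impossible if
$L>m$.

Fix a null $j$, and let $h(x)\in[0,1/L]$ be its expected contribution when its
score is set to $x$. Since $T_j$ is independent of all other scores, its actual
expected contribution is $\int h\,dQ$. Draw one more independent score
$S_0\sim P$ and form the runs of the list $(S_0,\ldots,S_k)$. This list is
i.i.d.\ and independent of the other test scores, so all the $F_i$ have the
same expectation. By \eqref{eq:count},
\[
 \int h\,dP=\E[F_0]=\frac1{k+1}\,\E\left[\sum_{i=0}^kF_i\right]
 \le\frac1{(k+1)\lambda}=\frac\alpha m.
\]
If $\Gamma<\infty$, it follows that
$\int h\,dQ\le\Gamma\int h\,dP\le\Gamma\alpha/m$. In every case,
\[
 \int h\,dQ=\int h\,dP+\int_0^{1/L}\{Q(h>u)-P(h>u)\}\,du
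 \le\frac\alpha m+\frac\varepsilon L.
\]
Adding over the $m_0$ nulls and using $L\ge\lambda$ proves \eqref{eq:lr} and
\eqref{eq:tv}.

For the procedure with marks, apply the lemma to the score--mark pairs and let
$h(x)$ also average over all marks. The argument is otherwise identical.
Finally, if $\alpha=1$, then $p_{(m)}\le1$ gives $R=m$ and $\FDP=m_0/m$.
\end{proof}

\section{Proofs for the Further Bounds}
\label{app:further}

\subsection{Proof of Proposition~\ref{prop:weighted}}

\begin{proof}
Keep the notation of Appendix~\ref{app:theorem}. The measure $dQ-w\,dP$ is
nonnegative and $h\le1/L$, so
\[
 \int h\,dQ\le\int wh\,dP+\frac1L\Bigl(1-\int w\,dP\Bigr).
\]
The pairs $(S_i,F_i)$ all have the same distribution. By \eqref{eq:count},
\[
 \int wh\,dP=\E[w(S_0)F_0]
 =\frac1{k+1}\,\E\left[\sum_{i=0}^kw(S_i)F_i\right]
 \le\frac\alpha m\,\E\Bigl[\max_{0\le i\le k}w(S_i)\Bigr].
\]
Adding over the nulls gives \eqref{eq:weighted}.
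\end{proof}

\subsection{Proof of Corollary~\ref{cor:sharp}}

\begin{proof}
Numbers $u_i\in[0,1]$ satisfy $\max_iu_i\le1-\prod_i(1-u_i)$. If
$0\le w\le M$, independence therefore gives
\[
 \E\Bigl[\max_{0\le i\le k}w(S_i)\Bigr]
 \le M\left\{1-\Bigl(1-\frac1M\int w\,dP\Bigr)^{k+1}\right\}.
\]
For \eqref{eq:lr2}, use \eqref{eq:weighted} with $w=dQ/dP$ and $M=\Gamma$.
For \eqref{eq:tv2}, let $w$ be the density with respect to $P$ of the common
part $P\wedge Q$. Then $M=1$ and $\int w\,dP=1-\varepsilon$.
For \eqref{eq:moment}, take $w=dQ/dP$. Jensen's inequality gives
$\E[\max_iw(S_i)]\le\{\E\sum_iw(S_i)^t\}^{1/t}$.

For equality, let $P=U(0,1)$, $m=m_0=1$ and $\alpha=1/(k+1)$, so that $L=1$.
The candidate is selected exactly when its score exceeds all $k$ reference
scores. If $Q=U(1-1/\Gamma,1)$, this has probability
$\Gamma\int_{1-1/\Gamma}^1x^k\,dx$, which is the right side of \eqref{eq:lr2}.
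If $Q=U(\varepsilon,1+\varepsilon)$, it has probability
$\int_\varepsilon^1x^k\,dx+\varepsilon$, which is the right side of
\eqref{eq:tv2}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:prevalence}}

\begin{proof}
Let $Q$ be the common null-score distribution, and give each source target the
score $-\infty$. This is allowed because the proofs use only the order of the
scores. The clipped p-values are then \eqref{eq:p} with $k=n$ and
$P=pQ+(1-p)\delta_{-\infty}$, for which $\Gamma=1/p$. Apply \eqref{eq:lr2} at
level $q$ and average over $\mathbf Z$, using $\E[m_0/m]=r$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:pool}}

\begin{proof}
Fix a null $j$. List $T_j$ first, then the $B$ pilot scores, then the $K$
source scores, so that $k=K+B$. Given the source scores and the labels,
$F_0,\ldots,F_B$ have the same expectation. Their sum is at most
$\alpha(K+B+1)/m$ by \eqref{eq:count}, and $F_0$ is the actual contribution of
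$j$. Divide by $B+1$ and add over the nulls.
\end{proof}

\end{document}
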